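# Estimation of Distances Between Covariance Matrices Under Unknown Temporal Dependence: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of distances between the covariance matrices of two multivariate time series whose dimension $M$ is comparable to their lengths. The series are arbitrary linear processes with geometrically decaying memory. Their dependence is unknown, and no separability or commutation property is assumed. We construct consistent estimators for a family that contains the log-Euclidean distance, Jeffreys' divergence and the affine-invariant distance. The achievable accuracy is governed by one number $\lambda$, the largest eigenvalue of the Gram matrix of the autocorrelation matrices divided by the sample size. For $\lambda<1$, the error is of order $1/M$ under a fourth moment condition, and for Gaussian data it satisfies a central limit theorem with zero mean and explicit variance. For $\lambda>1$, the estimators remain consistent at a polynomial rate, but for each of these three distances every estimator loses a power of $M$, in every neighborhood of the given processes.

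## I. Introduction

Multichannel recordings are often classified or clustered by comparing their covariance matrices. Three common measures of discrepancy between $M\times M$ covariance matrices are the log-Euclidean distance, the symmetrized Kullback-Leibler (KL) or Jeffreys' divergence, and the affine-invariant distance:

$$
d_M^{LE}=\frac1M\operatorname{tr}\big[(\log R_1-\log R_2)^2\big],\qquad
d_M^{KL}=\frac1{2M}\operatorname{tr}\big[R_1^{-1}R_2+R_2^{-1}R_1\big]-1,
$$

$$
d_M^{AI}=\frac1M\operatorname{tr}\log^2\big(R_2^{-1/2}R_1R_2^{-1/2}\big).
$$

When the sample sizes $N_1,N_2$ are comparable to $M$, plug-in estimators of these quantities are inconsistent. Couillet et al. [2] corrected this for functions of $R_1^{-1}R_2$. Pereira, Mestre and Gregoratti [1] did so for sums of terms $\operatorname{tr}[f(R_1)g(R_2)]$ and proved a central limit theorem (CLT) at rate $1/M$. Their results cover $d_M^{LE}$ and $d_M^{KL}$ when $N_j>M$. Functionals of a single covariance matrix are treated in [3]–[6].

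All these works assume independent observations, whereas the recordings of interest are usually time series. Dependence changes the limiting spectrum of the sample covariance matrix, so that corrections designed for independent data become inconsistent. Estimation methods exist for separable models, in which all channels share one temporal correlation [7], [8], and for simultaneously diagonalizable filters [9], [10]. Quadratic functionals can be handled more generally [11], [12]. The CLTs of [13], [14] describe sample spectra for separable models and their superpositions. To our knowledge, no consistent estimator of the three distances above is available for general dependence in this regime, not even for a first-order vector autoregression with an arbitrary unknown coefficient matrix.

This paper provides such estimators and finds the sharp condition under which the rate $1/M$ survives. The estimators are U-statistics [15] of polynomial approximations, in the spirit of the cycle statistics of Kong and Valiant [3], applied to separated blocks of observations. We control them up to logarithmic degree by refining the genus expansion [16] so that it gives the exact exponential growth of their variance. The lower bound combines moment matching [17] with second moment computations for spiked models as in [18]. For independent data with more variables than observations, a polynomial loss in a regression problem was recently established by Lu [19].

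## II. Statistical Model of the Processes and Family of Distances

For $j\in\{1,2\}$ we observe the $M$-dimensional vectors

$$
y_j(t)=\sum_{h\in\mathbb Z}A_j(h)\,x_j(t-h),\qquad t=1,\dots,N_j,
$$

where the $M\times M$ matrices $A_j(h)$ are unknown and $x_j$ is white noise. Write $C_j(h)=\mathbb E[y_j(t+h)y_j(t)^H]$ and $R_j=C_j(0)$. With $R(u)=(1-u)R_1+uR_2$, we consider the family

$$
d_M=\sum_{l=1}^L\int_{[0,1]^2}\frac1M\operatorname{tr}\big[f_l(R(u))\,g_l(R(v))\big]\,d\mu_l(u,v),\tag{1}
$$

where the $\mu_l$ are fixed finite signed measures. Point masses at $(0,1)$ give the distances of [1]. The affine-invariant distance is also included, because

$$
d_M^{AI}=\frac2M\int_0^1\operatorname{tr}\big[(R_2-R_1)R(u)^{-1}\big]\log\frac{1-u}{u}\,du .
$$

This follows by simultaneous diagonalization and the substitution $s=(1-u)/u$ from

$$
\int_0^\infty\frac{\log s}{(x+s)^2}\,ds=\frac{\log x}{x}.\tag{2}
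$$

To see the effect of dependence, take the estimator of $M^{-1}\operatorname{tr}[(R_1-R_2)^2]$ given in [1]. A direct computation shows that its bias is $\sum_j(MN_j)^{-1}\sum_{h\ne0}|\operatorname{tr}C_j(h)|^2+O(1/M)$, which is typically of order one.

Our results are expressed through the autocorrelation matrices $\bar C_j(h)=R_j^{-1/2}C_j(h)R_j^{-1/2}$. Define

$$
K_j=\Big[\frac1{N_j}\operatorname{tr}\big(\bar C_j(h)^H\bar C_j(h')\big)\Big]_{h,h'\in\mathbb Z},\qquad
\lambda_M=\max\{\|K_1\|,\|K_2\|\},\tag{3}
$$

where $\|\cdot\|$ is the operator norm. For independent observations $\|K_j\|=M/N_j$, so that $\lambda_M<1$ is the oversampling condition of [1].

In general, $\lambda_M$ is not determined by the memory of the individual channels. Consider $M$ independent first-order autoregressive channels.

- If they share the pole $\alpha\in(0,1)$, then $\|K_j\|=\frac{M}{N_j}\frac{1+\alpha^2}{1-\alpha^2}$. For $\alpha=0.8$ this exceeds one even when $N_j=4M$.
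- If the poles are $\alpha e^{2\pi\mathrm ik/M}$, $k=1,\dots,M$, then $\|K_j\|=M/N_j+o(1)$ for every $\alpha$.

## III. Consistent Estimator of $d_M$

We make the following assumptions, with constants $a,b,\gamma>0$ and $\rho\in(0,1)$ independent of $M$.

**(As1)** The entries of the vectors $x_j(t)$ are i.i.d. with zero mean, unit variance and fourth moment at most $b$. We set $\varsigma=1$ when entries and filters are real. We set $\varsigma=0$ when they are complex, in which case $\mathbb Ex^2=0$.

**(As2)** $\|A_j(h)\|\le b\rho^{|h|}$ and $aI\preceq R_j\preceq\gamma I$, with $\gamma$ known.

**(As3)** $M/N_j\to c_j\in(0,\infty)$.

**(As4)** The functions $f_l,g_l$ are analytic on $\{\operatorname{Re}\omega>0\}$ and real on the positive axis.

Throughout, $C$ and $c$ denote positive constants that depend neither on $M$ nor on the particular model satisfying these assumptions.

### A. Consistent Estimator

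Let $\ell=\lceil M^{1/2}\rceil$ and $m=\lceil M^{1/4}\rceil$. From series $j$, take $n_j=\lfloor N_j/(\ell+2m)\rfloor$ blocks of $\ell$ consecutive observations, separated by gaps of length $2m$. Let $V_{j,i}$ be the average of $y_j(t)y_j(t)^H$ over block $i$.

Given a polynomial $P$ in the entries of $R_1,R_2$, define $\mathcal U[P]$ as follows. In each monomial, replace the factors from $R_j$ by the corresponding entries of $V_{j,i_1},V_{j,i_2},\dots$, and average over all choices of distinct indices $i_1,i_2,\dots$

Now let $P$ be obtained from $Md_M$ by replacing each $f_l,g_l$ with its Taylor polynomial of degree $D$ at $\gamma$. Our estimator $\hat d_M$ is $M^{-1}\mathcal U[P]$, clipped to $[-M,M]$.

**Theorem 1.** *Assume (As1)–(As4). For every $\eta>0$ there exist $C$ and $\theta<1$ such that, for all large $M$ and all $1\le D\le\log^2M$,*

$$
\mathbb E(\hat d_M-d_M)^2\le C\theta^D+\frac C{M^2}\sum_{k=1}^{2D}(\lambda_M+\eta)^k.\tag{4}
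$$

*In particular:*

*(i) If $\limsup\lambda_M<1$ and $C_0\log M\le D\le\log^2M$ with $C_0$ large enough, then $\mathbb E(\hat d_M-d_M)^2\le CM^{-2}$.*

*(ii) With no condition on $\lambda_M$, the choice $D=\lfloor c_0\log M\rfloor$ with $c_0$ small enough gives $\mathbb E(\hat d_M-d_M)^2\le CM^{-\kappa}$ for some $\kappa>0$.*

*Proof:* See Appendix B. ∎

**Remark 1.** One need not know which case applies. Project the estimator of (i) onto the interval of radius $M^{-\kappa/4}$ around that of (ii). The result is always consistent, and under the hypothesis of (i) it equals the first estimator with probability tending to one.

### B. Estimation of the log-Euclidean distance and the symmetrized KL divergence

For the distances of [1] the construction factorizes. Each $f(R_j)$ is replaced by

$$
\sum_{k=0}^D\frac{f^{(k)}(\gamma)}{k!}\,U_j^{(k)},\qquad
U_j^{(k)}=\operatorname*{average}_{i_1,\dots,i_k\text{ distinct}}(V_{j,i_1}-\gamma I)\cdots(V_{j,i_k}-\gamma I).
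$$

One uses $f=\log$ and $f=\log^2$ for $d_M^{LE}$, and $f(\omega)=\omega^{\pm1}$ for $d_M^{KL}$.

These averages can be evaluated by a variant of color coding [20]. Draw $k$ disjoint random groups of $\lfloor n_j/k\rfloor$ blocks, with mean matrices $\bar V^{(1)},\dots,\bar V^{(k)}$, and independent signs $\epsilon_i$. Given the data, $U_j^{(k)}$ is the expectation of

$$
\frac{\epsilon_1\cdots\epsilon_k}{k!}\Big(\sum_i\epsilon_i(\bar V^{(i)}-\gamma I)\Big)^k .
$$

The norm of this matrix is at most $e^k(2\|\bar V_j\|+\gamma)^k$, where the overall mean $\bar V_j$ has norm $O_P(1)$. For $D=O(\log M)$, polynomially many draws therefore give a Monte Carlo error $o_P(1/M)$.

## IV. A Central Limit Theorem for Dependent Observations

We first introduce the quantities that describe the variance. Put $\mathbf R=\operatorname{diag}(R_1,R_2)$. For $e=(j,h)$, let $\mathbf C_e$ be the $2M\times2M$ matrix with $N_j^{-1/2}C_j(h)$ in its $j$th diagonal block and zeros elsewhere. Define the trace class operator

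$$
\mathbf K(X,Y)=\big[\operatorname{tr}(\mathbf C_e^HX\mathbf C_{e'}Y)\big]_{e,e'} .
$$

A *word* of length $k$ is an expression $W(H)=\operatorname{tr}[HB_1\cdots HB_k]$ with deterministic coefficients $B_i$. For two words of length $k$, set

$$
\langle W,W'\rangle=\sum_{r=0}^{k-1}\operatorname{Tr}\big[\mathbf K(B_1,B'^H_{1+r})\cdots\mathbf K(B_k,B'^H_{k+r})\big],\tag{5}
$$

with indices modulo $k$, and extend this form sesquilinearly.

Let $J_u=[\sqrt{1-u}\,I\ \ \sqrt u\,I]^T$. For $H=\operatorname{diag}(H_1,H_2)$ write $H(u)=J_u^HHJ_u$, and let $Q_u=(R(u)-\omega I)^{-1}$ and $Q'_v=(R(v)-\omega'I)^{-1}$. By Cauchy's formula, the term of degree $k$ in the Taylor expansion of $Md_M$ at $\mathbf R$ is the following integral of words:

$$
F_k(H)=\frac{(-1)^k}{(2\pi\mathrm i)^2}\sum_l\int\!\!\oint\!\!\oint f_l(\omega)g_l(\omega')\sum_{i=0}^k\operatorname{tr}\big[Q_u(H(u)Q_u)^iQ'_v(H(v)Q'_v)^{k-i}\big]\,d\omega\,d\omega'\,d\mu_l .\tag{6}
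$$

All contours are the circle $|\omega-\gamma|=\gamma-\varepsilon$, with $\varepsilon>0$ small. Define

$$
\sigma_M^2=(1+\varsigma)\sum_{k\ge1}\langle F_k,F_k\rangle.\tag{7}
$$

**Theorem 2.** *Under the conditions of Theorem 1(i), assume that the observations are Gaussian. Then (7) converges geometrically, uniformly in large $M$. If $\liminf\sigma_M>0$, then $M(\hat d_M-d_M)/\sigma_M$ converges in law to a standard Gaussian variable.*

*Proof:* See Appendix C. ∎

Since the family (1) is a vector space, joint limits of several distances follow from the Cramér–Wold device. In contrast with [1], no bias term appears for real data.

### A. Particularization to the distances of [1]

Write $f(\omega_1,\omega_2)=\sum_lf_l(\omega_1)g_l(\omega_2)$. In this subsection, let $Q_j=(R_j-\omega_jI)^{-1}$, $T_1=Q_1Q_2Q_1$ and $T_2=Q_2Q_1Q_2$, with a tilde denoting evaluation at $(\tilde\omega_1,\tilde\omega_2)$. Put

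$$
K_{ij}(X,Y)=\Big[\frac{\operatorname{tr}(C_i(h)^HXC_j(h')Y)}{\sqrt{N_iN_j}}\Big]_{h,h'},\qquad
G_j=\big(I-K_{jj}(Q_j,\tilde Q_j)\big)^{-1}.
$$

Summing the geometric series in (7) gives

$$
\sigma_M^2=\frac{1+\varsigma}{(2\pi\mathrm i)^4}\oint\!\!\oint\!\!\oint\!\!\oint f(\omega_1,\omega_2)f(\tilde\omega_1,\tilde\omega_2)\,(s_1+s_2+\varrho)\,d\omega_1d\omega_2d\tilde\omega_1d\tilde\omega_2,
$$

where

$$
\begin{aligned}
s_j&=\operatorname{Tr}\big[G_jK_{jj}(T_j,\tilde T_j)\big]+\operatorname{Tr}\big[G_jK_{jj}(T_j,\tilde Q_j)\,G_jK_{jj}(Q_j,\tilde T_j)\big],\\
\varrho&=\operatorname{Tr}\big[G_1K_{12}(Q_1Q_2,\tilde Q_2\tilde Q_1)\,G_2K_{21}(Q_2Q_1,\tilde Q_1\tilde Q_2)\big].
\end{aligned}
$$

Indeed, a word in $H_j$ alone has one distinguished coefficient $T_j$. The two terms of $s_j$ collect the rotations in (5) that do and do not align it with $\tilde T_j$. For mixed words only one rotation contributes, which gives $\varrho$. For independent observations all these operators are scalars, and we recover the variance in [1, Theorem 1].

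### B. Particularization to the log-determinant

For $d_M=M^{-1}\log\det R_1$ we have $F_k(H)=(-1)^{k-1}k^{-1}\operatorname{tr}[(H_1R_1^{-1})^k]$, so that

$$
\sigma_M^2=-(1+\varsigma)\log\det(I-K_1).
$$

This extends the variance $-2\log(1-M/N_1)$ known for independent real data [4], and it diverges when $\|K_1\|$ reaches one.

## V. Sharpness of the Threshold

The divergence at $\lambda_M=1$ is a property of the estimation problem. Given filters $A_j^0$ satisfying (As2), let $\mathcal N_\delta$ be the set of Gaussian models such that $\sum_h\|A_j(h)-A_j^0(h)\|\le\delta$ and (As2) holds with constants $(a/2,2b,2\gamma,\rho)$.

**Theorem 3.** *Let $d_M$ be any of $d_M^{LE}$, $d_M^{KL}$, $d_M^{AI}$. Assume (As3), and let $A_j^0$ be any sequence of filters satisfying (As2) and $\liminf\lambda_M>1$. For every $\delta>0$ there exists $\kappa>0$ such that, for all large $M$,*

$$
\inf_{\tilde d}\ \sup_{\mathcal N_\delta}\ \mathbb E(\tilde d-d_M)^2\ \ge\ M^{-2+\kappa},
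$$

*where the infimum is over all estimators.*

*Proof:* See Appendix D. ∎

The quantity $\lambda_M$ is continuous in the filters, uniformly in $M$. Hence, if $\limsup\lambda_M<1$, Theorem 1 bounds the same minimax risk by $CM^{-2}$ for small $\delta$. In this sense $M/\|K_j\|$ is the effective sample size of series $j$.

## VI. Conclusion

Covariance distances can be consistently estimated from high-dimensional time series without a model for their temporal dependence. For the log-Euclidean, Jeffreys and affine-invariant distances, the rate $1/M$ is attainable when $\lambda_M$ stays below one and unattainable when it stays above one. We have not treated the critical case $\lambda_M\to1$ or determined the best exponent above the threshold. The results are asymptotic, and the computational cost in Section III-B may have a large exponent.

## Appendix A: Some Useful Lemmas

We write $\lambda=\lambda_M$. By (As2)–(As3), $c\le\lambda\le C$.

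**Lemma 1.** *Setting $A_j(h)=0$ for $|h|>m$ changes $\hat d_M$ by $o(1/M)$ in $L^2$. It changes $d_M$ and $\lambda$ by amounts that are exponentially small in $m$.*

*Proof:* Let $y^\circ$ be the truncated process. We have $\mathbb E\|y(t)\|^2\le CM$ and $\mathbb E\|y(t)-y^\circ(t)\|^2\le CM\rho^{2m}$. Outside an event of probability $O(M^{-6})$, all observations of both processes have norm at most $M^4$ and differ by at most $M^4\rho^m$. On that set the estimator has Lipschitz constant at most $M^{CD}$, and $M^{CD}\rho^m$ is smaller than any power of $M$. On the exceptional event the two estimators differ by at most $2M$. The last assertion follows from (As2). ∎

Until the end of Appendix C we work with the truncated processes. The matrices $V_{j,i}$ are then independent, and identically distributed for each $j$, with mean $R_j$.

Let $Z=\operatorname{diag}(Z_1,Z_2)$, where the $Z_j$ are independent circularly symmetric complex Gaussian matrices with

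$$
\mathbb E\big[(Z_j)_{ab}\overline{(Z_j)_{cd}}\big]=n_j^{-1}\,\mathbb E\big[(V_{j,1}-R_j)_{ab}\overline{(V_{j,1}-R_j)_{cd}}\big].
$$

**Lemma 2.** *Let $P_k$ be the homogeneous part of degree $k$ of $P(\mathbf R+\cdot)$. Then $\mathcal U[P]=P(\mathbf R)+\sum_{k=1}^{2D}\mathcal U_k$, where the $\mathcal U_k$ are centered and uncorrelated, and $\mathbb E\,\mathcal U_k^2=(1+o(1))\,\mathbb E|P_k(Z)|^2$ uniformly in $k$.*

*Proof:* Substitute $V_{j,i}=R_j+(V_{j,i}-R_j)$ in each monomial. This gives the decomposition, with $\mathcal U_k$ equal to $\mathcal U[P_k]$ evaluated on the centered matrices. Terms that involve different sets of blocks are uncorrelated.

Consider the part of degrees $(k_1,k_2)$ in $(H_1,H_2)$. Let $\Theta$ be the second moment of its symmetric multilinear form evaluated at distinct centered blocks. Its U-statistic has variance

$$
\Theta\prod_j\frac{k_j!}{n_j(n_j-1)\cdots(n_j-k_j+1)} .
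$$

By Wick's formula, its value at $Z$ has second moment $\Theta\prod_jk_j!\,n_j^{-k_j}$, and different bidegrees are orthogonal. The claim follows since $D^2/n_j\to0$. ∎

The next lemma is the main estimate. For a word $W$, write $|W|=\prod_i\|\mathbf R^{1/2}B_i\mathbf R^{1/2}\|$. Let $W^T$ be the word with transposed coefficients in reverse order.

**Lemma 3.** *Fix $\eta>0$. For large $M$ and words of length $k\le2\log^2M$,*

$$
\mathbb E|W(Z)|^2\le C(\lambda+\eta)^k|W|^2.\tag{8}
$$

*For every $k$, $|\langle W,W'\rangle|\le Ck\lambda^k|W||W'|$. For Gaussian data and fixed $k$,*

$$
\mathbb E\big[W(Z)\overline{W'(Z)}\big]=\langle W,W'\rangle+\varsigma\langle W,W'^T\rangle+o(1)|W||W'|.\tag{9}
$$

*Proof:* By congruence and scaling, we may assume that $\mathbf R=I$ and that all coefficients have norm one.

The map $\Phi x=\sum_ex_e\mathbf C_e$, from $\ell^2$ to matrices with the Frobenius norm, satisfies $\Phi^H\Phi=\operatorname{diag}(K_1,K_2)$. Moreover, $\mathbf K(X,Y)x=\Phi^H(X(\Phi x)Y)$. Therefore

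$$
\|\mathbf K(X,Y)\|\le\lambda\|X\|\|Y\|,\qquad\|\mathbf K(X,Y)\|_1\le C\|X\|\|Y\|,\qquad\sum_e\|\mathbf C_e\|\le CM^{-1/2},\tag{10}
$$

where $\|\cdot\|_1$ is the trace norm. This proves the bound on $\langle W,W'\rangle$.

*Gaussian data.* For $e=(j,h)$, put $w_e=(1-|h|/\ell)_+N_j/(n_j\ell)$. Then

$$
\mathbb E\big[Z_{ab}\overline{Z_{cd}}\big]=\sum_ew_e\Big[(\mathbf C_e)_{ac}\overline{(\mathbf C_e)_{bd}}+\varsigma(\mathbf C_e)_{ad}\overline{(\mathbf C_e)_{bc}}\Big].\tag{11}
$$

Absorb $\sqrt{w_e}$ into $\mathbf C_e$. This changes $\Phi$ by $o(1)$ in Hilbert–Schmidt norm. Hence (10) holds with $\lambda'=\lambda+\eta/4$ in place of $\lambda$, and (5) changes by $o(1)$ for fixed $k$.

Expand the left side of (9) by Wick's formula. A diagram matches the $i$th factor $Z$ of $W$ with the $\pi(i)$th factor of $W'$, and chooses one of the two terms of (11) for each pair. We call the second choice twisted. Pair $i$ carries a label $e_i$ and two factors $\mathbf C_{e_i}$. Summing over matrix indices produces a product of traces, in each of which coefficients of $W$ and $W'$ alternate.

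Call a trace *short* if it contains exactly one coefficient $B_i$ of $W$. This happens precisely when pairs $i$ and $i+1$ are both untwisted with $\pi(i+1)=\pi(i)+1$, or both twisted with $\pi(i+1)=\pi(i)-1$. A short trace equals the $(e_i,e_{i+1})$ entry of $\mathbf K(B_i,Y)$ for some $Y$ of norm one.

Let $q$ be the number of coefficients of $W$ that are not in short traces. The diagrams with $q=0$ are the $k$ rotations and, if $\varsigma=1$, the $k$ reflections. They give the two main terms in (9), of size at most $Ck\lambda'^k$.

If $q\ge1$, those $q$ coefficients cut the cycle of pairs into $q$ arcs. The diagram is determined by the cuts and by the partner and twist of the first pair of each arc. So there are at most $(2k^2)^q$ such diagrams. We bound each of them as follows.

- Summing over the interior labels of an arc gives an entry of a product of operators $\mathbf K$, indexed by the two end labels. An arc with a single pair gives the identity. By (10), all arcs together contribute at most $\lambda'^{\,k-q}$.
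- There are at most $q/2$ remaining traces. Together they contain $2q$ factors $\mathbf C_e$, one for each end of an arc. Summed over the end labels, they contribute at most $(2M)^{q/2}(\sum_e\|\mathbf C_e\|)^{2q}\le(CM^{-1/2})^q$.

The diagrams with $q\ge1$ thus total at most

$$
\lambda'^k\sum_{q\ge1}(Ck^2M^{-1/2})^q=o(\lambda'^k).
$$

This proves (9), and (8) for Gaussian data.

*General data.* Let $\kappa_4=\mathbb E|x|^4-2-\varsigma$. By the covariance formula for quadratic forms, (11) acquires the additional term $\operatorname{sign}(\kappa_4)\,\mathbb E[Z'_{ab}\overline{Z'_{cd}}]$, where

$$
Z'_j=\frac{|\kappa_4|^{1/2}}{\ell\sqrt{n_j}}\sum_hA_j(h)\operatorname{diag}\Big(\sum_{t=1}^{\ell}\xi_j(t-h)\Big)A_j(h)^H
$$

and the $\xi_j(t)$ are independent standard complex Gaussian vectors. Let $Z^G$ have covariance (11).

If $\kappa_4<0$, then $Z^G$ has the law of an independent sum $Z+Z'$. By circular symmetry $W(Z)=\mathbb E[W(Z+Z')\mid Z]$, and (8) follows from Jensen's inequality.

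If $\kappa_4>0$, then $Z$ has the law of an independent sum $Z^G+Z'$. Standard bounds on Gaussian maxima give $(\mathbb E\|Z'\|^{2i})^{1/2i}\le\epsilon_M:=CM^{-1/2}\log M$ for $i\le k$. Expand $W(Z^G+Z')$. In each term that contains $Z^G$, condition on $Z'$, absorb it into the coefficients and apply the Gaussian bound. These terms have total $L^2$ norm at most $C(\sqrt{\lambda+\eta/2}+\epsilon_M)^k$.

The remaining term $W(Z')$ has $L^2$ norm at most $2M\epsilon_M^k$, which suffices for $k\ge3$. For $k\le2$, note that $Z'=\sum_\alpha\xi_\alpha X_\alpha$ with $O(M\ell)$ independent standard Gaussian scalars $\xi_\alpha$ and $\|X_\alpha\|_1^2\le C/(M\ell)$. Hence $\mathbb E|W(Z')|^2\le k!\,(\sum_\alpha\|X_\alpha\|_1^2)^k\le C$. ∎

## Appendix B: Proof of Theorem 1

The functions $f_l,g_l$ are analytic on $|\omega-\gamma|<\gamma$. Their Taylor polynomials therefore converge geometrically on the disc $|\omega-\gamma|\le\gamma-\varepsilon$, which contains the spectrum of every $R(u)$. This gives $(M^{-1}P(\mathbf R)-d_M)^2\le C\theta^D$.

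The polynomial $P_k$ is given by (6) with $f_l,g_l$ replaced by these uniformly bounded Taylor polynomials. In each word of (6), all but at most two coefficients equal $J_uQ_uJ_u^H$ or $J_vQ'_vJ_v^H$, and the others are bounded. Since $\mathbf R^{1/2}J_uR(u)^{-1/2}$ is an isometry,

$$
\|\mathbf R^{1/2}J_uQ_uJ_u^H\mathbf R^{1/2}\|=\|R(u)Q_u\|\le\max_{a/2\le x\le\gamma}\frac{x}{|x-\omega|}\le1+C\varepsilon .
$$

Here we used $|x-\omega|\ge(\gamma-\varepsilon)-(\gamma-x)=x-\varepsilon$. Each word thus satisfies

$$
|W|\le C(1+C\varepsilon)^k.\tag{12}
$$

Apply (8) with $\eta/2$ and choose $\varepsilon$ small. Minkowski's inequality gives

$$
\mathbb E|P_k(Z)|^2\le C(k+1)^2(1+C\varepsilon)^{2k}(\lambda+\eta/2)^k\le C'(\lambda+\eta)^k .
$$

Clipping does not increase the error for large $M$, so Lemmas 1 and 2 yield (4).

For (i), take $\eta$ with $\limsup\lambda+\eta<1$, and $C_0$ such that $\theta^D=o(M^{-2})$. For (ii), recall that $\lambda\le C$ and take $c_0$ so small that the sum in (4) is at most $M$. ∎

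## Appendix C: Proof of Theorem 2

By Lemma 3 and (12), the terms of (7) decay geometrically. By Appendix B, for each fixed $k_0$,

$$
\Big\|M(\hat d_M-d_M)-\sum_{k\le k_0}\mathcal U_k\Big\|_{L^2}\le Ce^{-ck_0}+o(1),
$$

where we ignore the clipping, which is inactive with probability tending to one. For real data, each word in (6) is a rotation of its own transpose. Hence Lemma 2 and (9) give

$$
\mathbb E\,\mathcal U_k^2=(1+\varsigma)\langle F_k,F_k\rangle+o(1)
$$

for each fixed $k$. The truncation of the filters changes the right side by $o(1)$. It remains to show that joint cumulants of order $p\ge3$ of $\mathcal U_1,\dots,\mathcal U_{k_0}$ tend to zero.

Embed $y_j(t)$ in the $j$th half of $\mathbb C^{2M}$, and index observations by $\mathsf t=(j,t)$. Then $\mathcal U_k$ is a bounded integral of sums

$$
\sum_{\mathsf t_1,\dots,\mathsf t_k}w(\mathsf t_1,\dots,\mathsf t_k)\operatorname{tr}\prod_{i=1}^k\Big[\big(y(\mathsf t_i)y(\mathsf t_i)^H-\mathbb E\,y(\mathsf t_i)y(\mathsf t_i)^H\big)B_i\Big],
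$$

with deterministic weights $|w|\le CM^{-k}$ and bounded $B_i$.

Take $p$ such sums, of total length $E$. Their joint cumulant is a sum over connected Wick pairings of the $2E$ vectors. Each pairing defines a connected, possibly non-orientable, ribbon graph with $p$ vertices and $E$ edges. Its faces are of two kinds: loops of matrix indices and loops of time indices.

A loop of matrix indices is a trace, bounded by $2M$ times the norms of its factors. The resulting norms $\|C_j(t-t')\|$ group along the time loops. Since $\sum_h\|C_j(h)\|\le C$, each time loop sums to $O(M)$. By Euler's formula there are at most $2-p+E$ faces, so the cumulant is $O(M^{-E}M^{2-p+E})=O(M^{2-p})$.

The method of moments along subsequences, followed by $k_0\to\infty$, completes the proof. ∎

## Appendix D: Proof of Theorem 3

We perturb the spectral density by random rank-one terms of strength $t$. The distance has a singularity at $t=-1/\lambda$, whereas the averaged likelihood behaves like a function analytic on $|t|<\lambda^{-1/2}$. For $\lambda>1$ the singularity lies inside this disc, and high-order finite differences separate the two.

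### A. The perturbed models

The three distances are symmetric, so we may assume $\lambda_M=\|K_1\|$. We keep the second process fixed and drop the index $1$. Truncate $A^0$ at a fixed large lag $p$, so that it moves by at most $\delta/2$, $R\succeq aI/2$, and $\lambda:=\|K\|\ge1+c$. From now on $A,C,R,K$ refer to this truncated model. In particular, $K$ has the fixed size $4p+1$.

Write $A(\vartheta)=\sum_hA(h)e^{-\mathrm ih\vartheta}$ and $S(\vartheta)=A(\vartheta)A(\vartheta)^H$. Take $r\le M^{1/4}$ independent uniform unit vectors $v_i$, real or complex like the data, and put $u_i=\sqrt{M/N}\,R^{-1/2}v_i$. For $\mathbf t\in[0,\tau]^r$, with $\tau$ a small constant, define

$$
E(\vartheta)=A(\vartheta)^H\Big(\sum_it_iu_iu_i^H\Big)A(\vartheta),\qquad A_{\mathbf t}(\vartheta)=A(\vartheta)(I+E(\vartheta))^{1/2}.
$$

The spectral density and covariance of this filter are

$$
S_{\mathbf t}=S+\sum_it_iSu_iu_i^HS,\qquad R_{\mathbf t}=R+\sum_it_i\sum_hC(h)u_iu_i^HC(h)^H .
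$$

Except with probability $e^{-cM}$, we have $\|\sum_iv_iv_i^H\|\le2$. Then $E$ has norm $O(\tau)$ in the Banach algebra with norm $\sum_h\rho^{-|h|}\|E(h)\|$. By the binomial series, the model belongs to $\mathcal N_\delta$ if $\tau$ is small.

### B. Variation of the distance

Regard $F=Md_M$ as a function of the first covariance matrix. By (2) and $\int_0^\infty(x+s)^{-2}ds=1/x$,

$$
F(R')-F(R)=\mathcal L(R'-R)+\int_{[0,\infty)}\operatorname{tr}\Big[B_s\big((R'+s\Pi)^{-1}-(R+s\Pi)^{-1}\big)\Big]d\mu(s),
$$

with the following choices.

| Distance | $\Pi$ | $B_s$ | $\mu$ | $\mathcal L(X)$ |
|---|---|---|---|---|
| LE | $I$ | $2\log R_2-2(\log s)I$ | Lebesgue | $0$ |
| AI | $R_2$ | $-2(\log s)R_2$ | Lebesgue | $0$ |
| KL | $I$ | $R_2/2$ | unit mass at $0$ | $\frac12\operatorname{tr}(R_2^{-1}X)$ |

Let $Q_s=(R+s\Pi)^{-1}$. In each case $\int\|B_s\|\|Q_s\|^2d\mu\le C$, and $B_s\succeq cI$ for $s\le s_0$, where $s_0>0$ is a constant.

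Define the positive linear map

$$
\mathcal M(X)=\big[N^{-1}\operatorname{tr}(R^{-1}C(h)^HXC(h'))\big]_{|h|,|h'|\le2p},
$$

and put $K^{(s)}=\mathcal M(Q_s)$, so that $K^{(0)}=K$. Write $R_{\mathbf t}=R+UTU^H$, where $U$ has columns $C(h)u_i$ and $T=\operatorname{diag}(t_i)\otimes I$. By Woodbury's identity, the integrand above equals

$$
-\operatorname{tr}\big[T(I+U^HQ_sUT)^{-1}U^HQ_sB_sQ_sU\big].
$$

For deterministic $X$, the matrix $U^HXU$ has mean $I_r\otimes\mathcal M(X)$, and its entries have standard deviation $O(\|X\|M^{-1/2})$. The map $Y\mapsto T(I+YT)^{-1}$ is bounded and Lipschitz on positive semidefinite matrices. Replacing both quadratic forms by their means gives

$$
F(R_{\mathbf t})=\bar F(\mathbf t)+O_{L^2}(r^{3/2}M^{-1/2}),\qquad\bar F(\mathbf t)=F(R)+\sum_i\varphi(t_i),\tag{13}
$$

where, up to a term linear in $t$,

$$
\varphi(t)=-\int\operatorname{tr}\big[t(I+tK^{(s)})^{-1}\mathcal M(Q_sB_sQ_s)\big]d\mu(s).
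$$

For $n\ge2$,

$$
\frac{(-1)^n\varphi^{(n)}(t)}{n!}=\int\operatorname{tr}\big[(K^{(s)})^{n-1}(I+tK^{(s)})^{-n-1}\mathcal M(Q_sB_sQ_s)\big]d\mu(s).
$$

For $s\le s_0$ we have $\mathcal M(Q_sB_sQ_s)\succeq cK^{(s)}$, so the integrand is nonnegative. For $s\le1/n$ it is at least $c(t+1/\lambda)^{-n}$, because $K^{(s)}\succeq K/(1+Cs)$. For $s>s_0$ we have $K^{(s)}\preceq K/(1+cs_0)$, so this range contributes at most $C(t+(1+cs_0)/\lambda)^{-n}$ in absolute value, which is exponentially smaller. Hence, for large $n$ and all $t\in[0,\tau]$,

$$
\frac{(-1)^n\varphi^{(n)}(t)}{n!}\ge\frac cn\,(\tau+1/\lambda)^{-n}.\tag{14}
$$

### C. Variation of the likelihood

The density $S_{\mathbf t}$ is a trigonometric polynomial of degree at most $4p$. Let $N'=N+4p$ and $\vartheta_k=2\pi k/N'$. Let $z$ be an $N'$-periodic stationary Gaussian sequence with spectral matrices $I+E(\vartheta_k)$. The first $N$ terms of its circular convolution with $A$ have exactly the law of our observations. Any estimator can therefore be regarded as a function of $z$ and the second sample.

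Fix $i$ and condition on all $(t_{i'},v_{i'})$ with $i'\ne i$. Let $\Lambda_t$ be the likelihood ratio of $z$ for $t_i=t$ against $t_i=0$, averaged over $v_i$. Let $E_0$ be $E$ with $t_i=0$, and put

$$
\Xi_k=R^{-1/2}A(\vartheta_k)(I+E_0(\vartheta_k))^{-1}A(\vartheta_k)^HR^{-1/2},\qquad\beta=\frac1{1+\varsigma}.
$$

Under a centered Gaussian law with covariance $\Sigma$, the likelihood ratios of small perturbations $\Sigma+\Delta$ and $\Sigma+\Delta'$ have inner product $\det(I-\Sigma^{-1}\Delta\Sigma^{-1}\Delta')^{-\beta}$. Consequently, with $v,v'$ independent uniform unit vectors and $x_k=(M/N)^2|v^H\Xi_kv'|^2\le C$,

$$
\mathbb E_0[\Lambda_t\Lambda_{t'}]=\mathbb E_{v,v'}\prod_{k=0}^{N'-1}(1-tt'x_k)^{-\beta}=:\sum_{q\ge0}a_q(tt')^q .
$$

Set $\zeta=\lambda^{-3/4}$. We claim that there is a constant $\zeta_1>0$, independent of $\tau$ and of the conditioning, such that

$$
0\le a_q\le C\zeta^{-2q}+e^{-cM}\zeta_1^{-2q}.\tag{15}
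$$

To prove this, write $\sum_kx_k=Mv^HGv$, where $G=MN^{-2}\sum_k\Xi_kv'v'^H\Xi_k$. We have $\operatorname{tr}G\le C$, and $G$ is real for real data.

The Hermitian matrices $\Xi_k-R^{-1/2}S(\vartheta_k)R^{-1/2}$ are bounded. Their ranges lie in the span of the vectors $\bar C(h)v_{i'}$, which has dimension $O(r)$. So, up to a constant times the norm of the projection of $v'$ on that span, Parseval's identity replaces $G$ by

$$
\frac{MN'}{N^2}\sum_h\bar C(h)v'v'^H\bar C(h)^H .
$$

The nonzero eigenvalues of this matrix are those of a Gram matrix of fixed size with mean $(N'/N)K$. By concentration on the sphere, for each fixed $\eta>0$ the event

$$
\mathcal E=\{\|G\|\le\lambda+\eta,\ \max_kx_k\le\eta\}
$$

fails with probability at most $e^{-2cM}$ for some $c>0$.

Since $\zeta^2\lambda=\lambda^{-1/2}$ is bounded away from one, we can choose $\eta$ so that $\zeta^2(\lambda+\eta)/(1-\eta)$ stays below a constant less than one. Then

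$$
\mathbb E\Big[1_{\mathcal E}\prod_k(1-\zeta^2x_k)^{-\beta}\Big]
\le\mathbb E\Big[1_{\{\|G\|\le\lambda+\eta\}}\exp\Big(\frac{\beta\zeta^2Mv^HGv}{1-\eta}\Big)\Big]\le C .
$$

For the last step, Jensen's inequality allows us to replace $\sqrt Mv$ by a standard Gaussian vector. This gives $\det(I-\zeta^2G/(1-\eta))^{-\beta}$, which is bounded because $\operatorname{tr}G\le C$.

On the complement of $\mathcal E$, the same expectation with $\zeta_1$ in place of $\zeta$ is at most $e^{-2cM}(1-C\zeta_1^2)^{-N'}\le e^{-cM}$ for small $\zeta_1$. All power series involved have nonnegative coefficients, so (15) follows.

### D. Moment matching

Choose $\tau\le\min(\zeta,\zeta_1)/2$ so small that

$$
\frac{\zeta-\tau}{\tau+1/\lambda}\ge1+c .
$$

This is possible because $\zeta-1/\lambda$ is bounded away from zero. Consider the signed measure

$$
\nu=2^{1-n}\sum_{k=0}^n(-1)^{n-k}\binom nk\delta_{k\tau/n}.
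$$

It is the difference $\pi_1-\pi_0$ of two probability measures. For smooth $g$, the integral $\int g\,d\nu$ equals $\chi_n$ times a weighted average of $g^{(n)}/n!$ over $[0,\tau]$, where

$$
(\tau/2e)^n\le\chi_n:=2^{1-n}n!\,(\tau/n)^n\le\tau^n .
$$

Take $n=\lfloor c_1\log M\rfloor$ and $r=\lceil(\zeta-\tau)^n/\chi_n\rceil$, with $c_1$ so small that $r\le M^{1/4}$.

The moments $\int t^qd\nu$ vanish for $q<n$, and otherwise lie between $0$ and $\chi_n\binom qn\tau^{q-n}$. By (15),

$$
r\,\Big\|\int\Lambda_t\,d\nu(t)\Big\|_{L^2}\le r\chi_n\sum_{q\ge n}\sqrt{a_q}\binom qn\tau^{q-n}\le Cr\chi_n(\zeta-\tau)^{-n}\le C'.\tag{16}
$$

On the other hand, (14) gives

$$
r\,\Big|\int\varphi\,d\nu\Big|\ge\frac cn\Big(\frac{\zeta-\tau}{\tau+1/\lambda}\Big)^n\ge M^{\kappa}\tag{17}
$$

for some $\kappa>0$ and all large $M$.

Now let $\tilde F=M\tilde d$ have root mean square error at most $\epsilon$ on $\mathcal N_\delta$. We may clip it so that $|\tilde F|\le CM$. Let $\mathbb E_{\mathbf t}$ include the average over all $v_i$, and put $\psi(\mathbf t)=\mathbb E_{\mathbf t}\tilde F$. By (13), for large $M$ and all $\mathbf t$,

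$$
\mathbb E_{\mathbf t}(\tilde F-\bar F(\mathbf t))^2\le(\epsilon+1)^2,\qquad\text{and hence}\qquad|\psi(\mathbf t)-\bar F(\mathbf t)|\le\epsilon+1 .
$$

Let $\mathbf t^{(i)}$ be $\mathbf t$ with $t_i=0$. Since $\nu$ has total mass zero,

$$
\int\psi(\mathbf t)\,d\nu(t_i)=\mathbb E_{\mathbf t^{(i)}}\Big[\big(\tilde F-\bar F(\mathbf t^{(i)})\big)\int\Lambda_t\,d\nu(t)\Big].
$$

By the Cauchy–Schwarz inequality and (16), this is at most $C(\epsilon+1)/r$ in absolute value. Replacing $\pi_0$ by $\pi_1$ one coordinate at a time, we get $|\int\psi\,d(\pi_1^{\otimes r}-\pi_0^{\otimes r})|\le C(\epsilon+1)$. Therefore

$$
r\,\Big|\int\varphi\,d\nu\Big|=\Big|\int\bar F\,d(\pi_1^{\otimes r}-\pi_0^{\otimes r})\Big|\le(C+2)(\epsilon+1).
$$

Together with (17), this gives $\epsilon^2\ge M^\kappa$ for large $M$. ∎

## References

[1] R. Pereira, X. Mestre and D. Gregoratti, "Consistent estimation of a class of distances between covariance matrices," arXiv preprint, Sept. 2024.

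[2] R. Couillet, M. Tiomoko, S. Zozor and E. Moisan, "Random matrix-improved estimation of covariance matrix distances," arXiv:1810.04534.

[3] W. Kong and G. Valiant, "Spectrum estimation from samples," *Ann. Statist.*, 2017.

[4] T. T. Cai, T. Liang and H. H. Zhou, "Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions," arXiv:1309.0482.

[5] V. Koltchinskii, "Estimation of trace functionals and spectral measures of covariance operators in Gaussian models," arXiv:2402.11321.

[6] B. Deitmar, "Estimation of population linear spectral statistics by Marchenko–Pastur inversion," arXiv:2504.03390.

[7] J. Vinogradova, R. Couillet and W. Hachem, "Estimation of Toeplitz covariance matrices in large dimensional regime with application to source detection," *IEEE Trans. Signal Process.*, 2015.

[8] Z. Burda and A. Jarosz, "Cleaning large-dimensional covariance matrices for correlated samples," *Phys. Rev. E*, 2022.

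[9] H. Liu, A. Aue and D. Paul, "On the Marčenko–Pastur law for linear time series," *Ann. Statist.*, 2015.

[10] J. Namdari, A. Aue and D. Paul, "Spectral estimation for high-dimensional linear processes," preprint, 2025.

[11] A. Sancetta, "Sample covariance shrinkage for high dimensional dependent data," *J. Multivariate Anal.*, 2008.

[12] R. Wang and X. Shao, "Hypothesis testing for high-dimensional time series via self-normalization," *Ann. Statist.*, 2020.

[13] Z. Bai, H. Li and G. Pan, "Central limit theorem for linear spectral statistics of large dimensional separable sample covariance matrices," *Bernoulli*, 2019.

[14] J. Hazarika and D. Paul, "CLT for linear spectral statistics of sample covariances of superimposition of separable covariance components," arXiv:2611.34323.

[15] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, 1948.

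[16] J. A. Mingo and R. Speicher, *Free Probability and Random Matrices*. Springer, 2017.

[17] O. Lepski, A. Nemirovski and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, 1999.

[18] A. Onatski, M. J. Moreira and M. Hallin, "Asymptotic power of sphericity tests for high-dimensional data," *Ann. Statist.*, 2013.

[19] J. Lu, "Optimal linear functional estimation for proportionally high-dimensional linear models," arXiv:2610.06875.

[20] N. Alon, R. Yuster and U. Zwick, "Color-coding," *J. ACM*, 1995.
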